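\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic,float}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem*{theorem*}{Theorem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
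\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bzeta}{\boldsymbol{\zeta}}
\newcommand{\bepsilon}{\boldsymbol{\epsilon}}
\newcommand{\target}{\mathbf{x}^*}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Nearly the Strohmer--Vershynin Rate in Nearly Linear Memory\\ for Linear Systems with Spectrally Bounded Corruption}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Randomized Kaczmarz solves every consistent linear system of full column rank at the rate $\lambda=\sigma_{\min}^2(\bA)/\|\bA\|_F^2$. Comparable guarantees for its variants that resist adversarial corruption, such as quantile randomized Kaczmarz (QRK), need well-spread rows. This paper treats arbitrary rows under one condition: in every direction, the corrupted rows carry at most a fraction $\beta<1/2$ of the total energy. The condition holds for streaming Massart noise of level $\beta$, and it also allows corruptions to be placed adversarially. We give a method that consists of polylogarithmically many coupled Kaczmarz iterations and reads one equation per step. For fixed $\beta$ and with high probability, it converges at the rate $\lambda$ up to one logarithmic factor. The method needs bounds on $\beta$, $\lambda$, the initial error and the level of any dense noise, and its current random bits must be hidden from the adversary. The threshold $1/2$ is optimal, and so is the error horizon under dense noise, up to a constant in the worst case. We also show that under Massart noise, deterministic rules that accept, reject or damp a projection according to the size of its residual, including QRK, can be slowed to the rate $O(\lambda^2)$.
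\end{abstract}

\section{Introduction}\label{sec:intro}

We consider the recovery of $\target\in\R^n$ from a matrix $\bA=[\ba_1,\dots,\ba_m]^\top$ of full column rank and the observations
\begin{equation}\label{eq:problem}
\bb=\bA\target+\bzeta+\bepsilon .
\end{equation}
The corruption $\bepsilon$ takes arbitrary values on an unknown set $\cC$ of rows and vanishes elsewhere. The vector $\bzeta$ is dense noise, possibly zero. The equations may be sampled from a stored system or may arrive in a stream.

When $\bepsilon=\bzeta=0$, randomized Kaczmarz (RK) projects its iterate onto one random equation per step. Strohmer and Vershynin \cite{SV} proved that
\begin{equation}\label{eq:SV}
\E\|\bx_k-\target\|^2\le(1-\lambda)^k\|\bx_0-\target\|^2,\qquad \lambda=\sigma_{\min}^2(\bA)/\|\bA\|_F^2 .
\end{equation}
This holds for every matrix, with $O(n)$ memory and $O(n)$ work per step. Dense noise adds an error horizon of at most $\|\bzeta\|^2/\sigma_{\min}^2(\bA)$ \cite{Needell,ZF}. One corrupted equation, however, can send the iterate arbitrarily far away.

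Quantile randomized Kaczmarz (QRK), due to Haddock, Needell, Rebrova, and Swartworth \cite{HNRS}, skips a projection when its residual exceeds a quantile of the residuals. It converges for a class of random matrices. Steinerberger \cite{Stein} gave a deterministic sufficient condition, which forces the corrupted fraction to be below $(\sigma_{\min}/\sigma_{\max})^4$. Later work reduced the sample needed for the quantile to logarithmic size \cite{CCMW,CLNY}. Battaglia, Cai, Chen, Ma, Needell, and Wu \cite{BCCMNW} studied streams with \emph{Massart noise}, in which each equation is handed to an adversary with probability $\beta$. In simplified form, their result reads as follows.

\begin{theorem*}[{\cite{BCCMNW}}]
Let the rows be independent and uniform on $S^{n-1}$, and let the Massart noise level be below an explicit threshold, which is about $0.069$ for large $n$ and the best quantile. With $O(\log T)$ fresh equations per iteration, QRK satisfies $\|\bx_T-\target\|^2\le(1-c/n)^T\|\bx_0-\target\|^2$ with high probability.
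\end{theorem*}

They leave open what happens for other row distributions. Two kinds of results are known there. The first keeps the cost of RK. Jeong, Needell, and Rebrova \cite{JNR} tolerate every Massart level $\beta<1/2$ with a stochastic subgradient method, for isotropic rows. Up to logarithms, their rate is $\min_{\|\bx\|=1}(\E|\ip{\ba}{\bx}|)^2$. This is of order $\lambda$ on the sphere, but it can be as small as $\lambda^2$. The second kind allows general rows but stores the equations and solves convex programs. Diakonikolas, Park, and Tzamos \cite{DPT} use a radial-isotropic transformation and a linear program. Chen, Koehler, Moitra, and Yau \cite{CKMY} use semidefinite programs for $\beta<1/3$ and the sum-of-squares method for $\beta<1/2$.

Is there a robust method that, like RK, is cheap and attains \eqref{eq:SV} on every matrix? We show that there is, up to logarithmic factors, whenever the corrupted rows are a \emph{spectral minority}:
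\begin{equation}\label{eq:minority}
\sum_{i\in\cC}\ip{\ba_i}{\bx}^2\le\beta\sum_{i=1}^m\ip{\ba_i}{\bx}^2\quad\text{for all }\bx\in\R^n,\qquad\beta<\tfrac12 .
\end{equation}
A constraint of this form underlies the programs of \cite{CKMY}. It involves no randomness and does not restrict the condition number. Its streaming version, Assumption~\ref{ass:minority}, contains Massart noise with arbitrary rows. Write $\gamma=1-2\beta$. We make three contributions.

\begin{enumerate}
\item \textbf{Nearly the classical rate for every matrix.} Under \eqref{eq:minority}, our method samples rows as RK does, and its estimates satisfy
\[
\E\bigl[\|\hat\bx_k-\target\|^2\mathbf 1_{\cE}\bigr]\le 2R^2\exp\Bigl(-\frac{c\gamma^6\lambda k}{\ell_k}\Bigr)+\frac{16\|\bzeta\|^2}{\gamma\,\sigma_{\min}^2(\bA)},
\qquad \ell_k=\log\frac{2(k+1)}{\gamma\lambda\delta},
\]
for all $k$, on one event $\cE$ of probability at least $1-\delta$. Here $R$ bounds the initial error, and $R,\beta,\lambda,\delta$ and the noise level are inputs. The memory and the work per step are $O(\gamma^{-10}n\,\ell_k^4)$. The same holds for streams, against an adversary who sees the estimates $\hat\bx_k$ but not the random bits currently in use. See Theorem~\ref{thm:main} and Corollary~\ref{cor:fixed}. In the worst case, neither the threshold $1/2$ nor the order of the horizon can be improved (Remark~\ref{rem:sharp}).

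\item \textbf{A dimension-free one-pass bound.} The rate is deduced from a bound on the cumulative error $\sum_k\ip{\ba_k}{\bx_{k-1}-\target}^2$ that needs no lower bound on $\lambda$. It holds under the same assumptions on the adversary, also in nearly linear memory; see Theorem~\ref{thm:energy}.

\item \textbf{The size of the residual is not enough.} Consider any deterministic method that chooses a relaxation parameter in $[0,1]$ from the past and the current absolute residual. Already under Massart noise in the plane, its rate can be $O(\lambda^2/\beta^4)$; see Theorem~\ref{thm:blind}. Hence no choice of quantile or subsample size gives QRK the guarantee above.
\end{enumerate}

Our method replaces the single threshold of QRK by thresholds that depend on the row. Their squares are quadratic forms in the row, learned by multiplicative updates. The main difficulty is to learn these forms in one pass without storing an $n\times n$ matrix. The constants we obtain are large, and we make no claim about practical performance.

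Section~\ref{sec:prelim} gives the corruption model and the algorithm. Section~\ref{sec:main} contains the results and their proofs, and Section~\ref{sec:conclusion} lists open questions.

\section{Preliminaries}\label{sec:prelim}

The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, $\|\cdot\|_F$ the Frobenius norm, and $\preceq$ the positive semidefinite order. The $k$-th row of a matrix $\bC$ is $\bC[k]$. The map $\operatorname{clip}_R$ projects $\R$ onto $[-R,R]$. Logarithms are natural. The constants $c,C_1,C_2$ and those hidden in $O(\cdot)$ are absolute. Costs are counted in real numbers and arithmetic operations. We need the following classical inequality.

\begin{lem}[Bernstein's inequality; see, e.g., \cite{BE}]\label{lem:bernstein}
If $f$ is a complex polynomial of degree at most $N$, then $\max_{|w|=1}|f'(w)|\le N\max_{|w|=1}|f(w)|$.
\end{lem}

\subsection{Corruption models}\label{sec:models}

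A stream is a sequence of random triples $(\ba_k,b_k,\xi_k)$ with $\|\ba_k\|\le1$ and $\xi_k\in\{0,1\}$. The solver sees $(\ba_k,b_k)$, one equation at a time. The value $\xi_k=1$ marks a corrupted equation, for which $b_k$ is unrestricted. The dense noise is
\[
\zeta_k:=(1-\xi_k)\bigl(b_k-\ip{\ba_k}{\target}\bigr).
\]
Our solver works in \emph{passes} over consecutive disjoint segments of the stream, and each pass draws its own random signs. Let $\cF_k$ be generated by the first $k$ triples and by the signs of the passes completed by time $k$.

\begin{assumption}[Spectral minority]\label{ass:minority}
For some $\beta\in[0,1/2)$ and every $k$, almost surely,
\[
\E\bigl[\xi_k\ba_k\ba_k^\top\mid\cF_{k-1}\bigr]\preceq\beta\,\E\bigl[\ba_k\ba_k^\top\mid\cF_{k-1}\bigr].
\]
\end{assumption}

\begin{assumption}[Private signs]\label{ass:private}
The signs of a pass are independent of the pair formed by the history before that pass and the triples read during it.
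\end{assumption}

Thus the adversary may use $\target$, the current row, all earlier equations, and everything computed in completed passes. Assumption~\ref{ass:minority} covers the following cases.
\begin{itemize}
\item \emph{Massart noise.} It holds if $\Prob(\xi_k=1\mid\cF_{k-1},\ba_k)\le\beta$, however the rows are chosen. This includes the Massart and oblivious models of \cite{BCCMNW} with one equation per batch.
\item \emph{A stored system.} Draw row $i$ with probability $\|\ba_i\|^2/\|\bA\|_F^2$ and divide the equation by $\|\ba_i\|$. Then Assumption~\ref{ass:minority} is exactly \eqref{eq:minority}, and Assumption~\ref{ass:private} is automatic.
\end{itemize}

\begin{remark}\label{rem:l1}
Assumption~\ref{ass:minority} admits instances on which least absolute deviations fails even with infinitely many equations. Let $0<t<\beta/2$. Draw each of the rows $(\pm t,\sqrt{1-t^2})$ with probability $\beta/4$, the row $(1,0)$ with probability $t^2$, and $(0,1)$ otherwise. Always corrupt the first two rows so that they agree with $\bx'=\target+(1,0)$. Then $\E[\xi\ba\ba^\top]\preceq\beta\operatorname{diag}(t^2,1/2)\preceq\beta\,\E[\ba\ba^\top]$. The expected absolute residual is $\beta t/2$ at $\target$, but only $t^2$ at $\bx'$.
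\end{remark}

\subsection{The streaming algorithm}\label{sec:algorithm}

Fix a pass over $T$ equations. For an input sequence $\bc\in\R^T$, run the Kaczmarz iteration with right-hand side $\bc$ and record its predictions:
\begin{equation}\label{eq:filter}
\by_0=0,\qquad(\bK\bc)_k=\ip{\ba_k}{\by_{k-1}},\qquad\by_k=\by_{k-1}+\bigl(c_k-(\bK\bc)_k\bigr)\ba_k .
\end{equation}
We call this a \emph{filter} with \emph{state} $\by_k$. It defines a strictly lower triangular $T\times T$ matrix $\bK$ that depends only on the rows.

Given $R\ge\nu>0$, set
\begin{equation}\label{eq:parameters}
\begin{gathered}
\eta=\frac\gamma8,\qquad\rho=\frac{\nu^2}{T},\qquad
L=\min\Bigl\{l\in\mathbb Z_{\ge1}:\ \eta^2l\ge\log\frac{16\,l^4T^2R^2}{\nu^2}\Bigr\},\\
M=\lceil2/\eta^2\rceil,\qquad P=\lceil18L/\eta^2\rceil,\qquad J=\lceil8\gamma^{-2}\log T\rceil,\qquad
\bF=\frac1P\sum_{i=1}^P\bK^i .
\end{gathered}
\end{equation}
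With $\Lambda:=\log\frac{2TR}{\gamma\nu}$, we have $L=O(\gamma^{-2}\Lambda)$ and $P=O(\gamma^{-4}\Lambda)$.

Given weights $\omega_{j,k}\in[0,1]$ for $0\le j<L$ and $1\le k\le T$, let $\bS_j=\operatorname{diag}(1-\omega_{j,k})_{k\le T}$. Define a triangular array of matrices by
\begin{equation}\label{eq:array}
\bC_{0,0}=\bK,\qquad\bC_{j+1,l}=\bK\bigl(\bS_j\bC_{j,l-1}+(\bI-\bS_j)\bC_{j,l}\bigr),
\end{equation}
where $\bC_{j,l}=0$ unless $0\le l\le j$. The matrix $\bC_{j,l}$ uses only weights with first index below $j$. Finally, put $\alpha_{j,l}=(1+\eta)^l(1-\eta)^{j-l}$.

\begin{algorithm}[H]
\caption{One pass with row-dependent thresholds, started at $\bx_0=0$}\label{alg:pass}
\begin{algorithmic}[1]
\REQUIRE Length $T$, radius $R$, tolerance $\nu$, corruption bound $\beta$.
\STATE $\bu^0=0\in\R^T$.
\FOR{stages $t=0,\dots,J-1$}
\STATE $\br=\bb-\bF\bu^t$, where $\bb=(b_1,\dots,b_T)$.
\FOR{levels $j=0,\dots,L-1$}
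\STATE Draw fresh independent uniform vectors $\bg_1,\dots,\bg_M\in\{\pm1\}^T$ and, with $0/0:=1$, set
\[
v_{j,k}=\frac\rho M\sum_{i=1}^M\sum_{l=0}^j\alpha_{j,l}\,(\bC_{j,l}\bg_i)_k^2,\qquad
\omega_{j,k}=\frac{v_{j,k}}{r_k^2+v_{j,k}} .
\]
\ENDFOR
\STATE $u^{t+1}_k=\operatorname{clip}_R\bigl((\bF\bu^t)_k+\gamma\,\bar\omega_kr_k\bigr)$, where $\bar\omega_k=\frac1L\sum_{j}\omega_{j,k}$.
\ENDFOR
\ENSURE $\bx_k$, the mean of the states at time $k$ of the $P$ filters that compute $\bK\bu^J,\dots,\bK^P\bu^J$.
\end{algorithmic}
\end{algorithm}

The number $\sqrt{v_{j,k}}$ is a soft threshold for equation $k$: the weight $\omega_{j,k}$ is near one for smaller residuals and near zero for larger ones. Each stage improves an estimate $\bu^t$ of the clean right-hand side. To start at $\bx_0\ne0$, replace $b_k$ by $b_k-\ip{\ba_k}{\bx_0}$ and add $\bx_0$ to the output.

\paragraph{Streaming implementation.}
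The algorithm is written in terms of sequences, but no sequence is stored. A stage uses a chain of $P$ filters for $\bF\bu^t$. For each sign vector $\bg$ of level $j$, it uses one filter for each $\bC_{j',l}\bg$ with $0\le l\le j'\le j$, wired according to \eqref{eq:array}. All filters of all stages advance together. When $(\ba_k,b_k)$ arrives, every filter first outputs the inner product of $\ba_k$ with its old state. These outputs, $b_k$ and the $k$-th signs determine the $k$-th entry of every sequence in the algorithm, and hence the $k$-th input of every filter. Then all states are updated. The number of filters is at most
\begin{equation}\label{eq:cost}
(J+1)(P+ML^3)=O(\gamma^{-10}\Lambda^4),
\end{equation}
and each needs $O(n)$ memory and $O(n)$ work per equation.

\section{Main Results}\label{sec:main}

We first show that one stage contracts the error by a fixed factor. We then deduce the convergence theorems, and finish with the lower bound for residual-based rules. Until the end of the proof of Theorem~\ref{thm:energy}, we consider a single pass with $\bx_0=0$ and $\|\target\|\le R$, and we write $\bh=(\ip{\ba_k}{\target})_{k\le T}$.

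The first part of the next lemma is the standard energy inequality for the Kaczmarz, or least-mean-squares, iteration \cite{CLW,HSK}. The second part says that the error of a stage is almost invariant under $\bK$.

\begin{lem}\label{lem:filter}
We have $\|\bK\|\le1$ and $\|\bh-\bK\bc\|^2\le\|\bh-\bc\|^2+\|\target\|^2$ for all $\bc\in\R^T$. Moreover, for $\bu\in\R^T$ and $\bz=\bh-\bF\bu$,
\begin{gather}
\|\bz\|^2\le\|\bh-\bu\|^2+P\|\target\|^2,\label{eq:zbound}\\
d(\bz)^2:=\max_{1\le i\le L}\|\bz-\bK^i\bz\|^2\le8L\|\target\|^2+8(L/P)^2\|\bh-\bu\|^2 .\label{eq:dbound}
\end{gather}
\end{lem}

\begin{proof}
Since $\|\ba_k\|\le1$, expanding \eqref{eq:filter} gives, for every $\bx\in\R^n$,
\[
\|\by_k-\bx\|^2\le\|\by_{k-1}-\bx\|^2+\bigl(c_k-\ip{\ba_k}{\bx}\bigr)^2-\bigl((\bK\bc)_k-\ip{\ba_k}{\bx}\bigr)^2 .
\]
Summing with $\bx=0$ and with $\bx=\target$ proves the first two claims. Iterating the second gives $\|\bh-\bK^i\bu\|^2\le\|\bh-\bu\|^2+i\|\target\|^2$. This implies \eqref{eq:zbound} by convexity, and it also gives $\|\bh-\bK^i\bh\|\le\sqrt i\,\|\target\|$. Next,
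\[
(\bI-\bK^i)\bz=(\bI-\bF)(\bI-\bK^i)\bh+(\bI-\bK^i)\bF(\bh-\bu).
\]
Here $\|\bI-\bF\|\le2$, and $\|(\bI-\bK^i)\bF\|\le2i/P$ by telescoping. This proves \eqref{eq:dbound}.
\end{proof}

\subsection{One-Stage Bounds}

The next lemma explains the choice of weights. Without dense noise, a clean equation contributes exactly $z^2+v$ and a corrupted one contributes at least $-(z^2+v)$. In the algorithm, $z^2+v$ is a positive semidefinite quadratic form in the row. This is why a spectral assumption suffices, and why it suffices up to $\beta=1/2$.

\begin{lem}[Clean and corrupted equations]\label{lem:scalar}
Let $r,z\in\R$ and $v\ge0$. Put $\omega=v/(r^2+v)$, with $0/0:=1$, and $\psi=1-2\omega$. Then $(\omega r)^2\le v/4$ and
\[
\psi\,(z^2-v)+4\omega rz\ \ge\ \max\bigl\{\,z^2+v-2(r-z)^2,\ -(z^2+v)\,\bigr\}.
\]
\end{lem}

\begin{proof}
If $r=v=0$, then $\omega r=0$ and both sides equal $-z^2$. Otherwise, the first claim follows from $(r^2+v)^2\ge4r^2v$. The left side of the second equals
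\[
\frac{(r^2-v)(z^2-v)+4vrz}{r^2+v}
=z^2+v-2\omega(r-z)^2
=-(z^2+v)+\frac{2(rz+v)^2}{r^2+v}.\qedhere
\]
\end{proof}

The term $\omega rz$ measures progress, so we must show that the term $\psi(z^2-v)$ is small on average. We first do so with $v_{j,k}$ replaced by its mean over the signs of level $j$,
\begin{equation}\label{eq:p}
p_{j,k}:=\rho\sum_{l=0}^j\alpha_{j,l}\,\|\bC_{j,l}[k]\|^2 .
\end{equation}
The resulting statement is deterministic and holds for any weights.

\begin{lem}[Threshold learning]\label{lem:regret}
Let $\omega_{j,k}\in[0,1]$ be arbitrary and put $\psi_{j,k}=1-2\omega_{j,k}$. For every $\bz\in\R^T$ with $\|\bz\|^2\le4R^2T$,
\[
\frac1L\sum_{j=0}^{L-1}\sum_{k=1}^T\psi_{j,k}\,(z_k^2-p_{j,k})\le4\eta\|\bz\|^2+\frac{80}{\eta^3}\,d(\bz)^2+\eta\nu^2 .
\]
\end{lem}

\begin{proof}
Let $\Phi_j=\sum_kp_{j,k}=\rho\sum_l\alpha_{j,l}\|\bC_{j,l}\|_F^2$ for $0\le j\le L$. We bound $\Phi_L$ from above and from below. Note that $\eta^2L\ge1$ by \eqref{eq:parameters}.

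\emph{Step 1: upper bound.} By \eqref{eq:array}, $\|\bK\|\le1$ and convexity,
\[
\|\bC_{j+1,l}\|_F^2\le\sum_k\Bigl((1-\omega_{j,k})\|\bC_{j,l-1}[k]\|^2+\omega_{j,k}\|\bC_{j,l}[k]\|^2\Bigr).
\]
Multiply by $\rho\alpha_{j+1,l}=\rho(1+\eta)\alpha_{j,l-1}=\rho(1-\eta)\alpha_{j,l}$ and sum over $l$. This gives $\Phi_{j+1}\le\sum_k(1+\eta\psi_{j,k})p_{j,k}$. Since $\Phi_0=\rho\|\bK\|_F^2\le\nu^2$,
\begin{equation}\label{eq:upper}
0\le\Phi_L\le\nu^2+\eta\sum_{j,k}\psi_{j,k}p_{j,k}.
\end{equation}
This proves the lemma for $\bz=0$. From now on let $Z=\|\bz\|^2>0$ and $d=d(\bz)$.

\emph{Step 2: a bounded polynomial.} By \eqref{eq:array}, for $w\in\mathbb C$,
\[
\sum_{l=0}^Lw^l\bC_{L,l}=\bK(\bI-\bS_{L-1}+w\bS_{L-1})\cdots\bK(\bI-\bS_0+w\bS_0)\,\bK .
\]
Every factor is a contraction when $|w|=1$. Hence the real polynomial $f(w)=\sum_lf_lw^l$ with $f_l=\bz^\top\bC_{L,l}\bz/Z$ is bounded by $1$ on the unit circle. Its derivative at $1$ is
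\[
\mu:=f'(1)=\frac1Z\sum_{j=0}^{L-1}\bz^\top\bK^{L-j}\bS_j\bK^{j+1}\bz .
\]
For $1\le i\le L$ we have $\|\bK^i\bz-\bz\|\le d$ and
$\|(\bK^i)^\top\bz-\bz\|^2\le2Z-2\bz^\top\bK^i\bz\le2\|\bz\|d$.
Therefore, with $\tau=d/\|\bz\|$,
\[
\bigl|\bz^\top\bK^{L-j}\bS_j\bK^{j+1}\bz-\bz^\top\bS_j\bz\bigr|\le Z\bigl(\sqrt{2\tau}+\tau\bigr)\le\eta Z+40d^2/\eta^3 .
\]
For the last step, $\sqrt{2\tau}+\tau$ is at most $\eta$ if $\tau\le\eta^2/8$, and at most $(32+8)\tau^2/\eta^3$ otherwise. Since $\sum_k\psi_{j,k}z_k^2=2\bz^\top\bS_j\bz-Z$, we obtain
\begin{equation}\label{eq:derivative}
\sum_{j,k}\psi_{j,k}z_k^2\le Z(2\mu-L)+2\eta LZ+80Ld^2/\eta^3 .
\end{equation}

\emph{Step 3: lower bound.} We claim that
\begin{equation}\label{eq:lower}
\eta Z(2\mu-L)\le\Phi_L+2\eta^2LZ .
\end{equation}
If $|f_l|<1/(2L^2)$ for all $l$, then $\mu\le1/2$ and the left side is nonpositive. Otherwise, let $N$ be the largest index with $|f_N|\ge1/(2L^2)$. The terms of $f$ of degree above $N$ contribute at most $1/(2L)$ to $|f|$ on the unit circle, and at most $1/2$ to $f'(1)$. Applying Lemma~\ref{lem:bernstein} to the remaining terms gives
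\[
\mu\le N\Bigl(1+\frac1{2L}\Bigr)+\frac12\le N+1 .
\]
On the other hand, $\|\bC_{L,N}\|_F\ge|f_N|$ and $\log(1\pm\eta)\ge\pm\eta-\eta^2$, so
\[
\Phi_L\ge\rho\,\alpha_{L,N}f_N^2\ge\frac{\rho}{4L^4}\exp\bigl(\eta(2N-L)-\eta^2L\bigr).
\]
The bound on $Z$ and the choice of $L$ give $\log(4L^4Z/\rho)\le\eta^2L$. Hence
\[
\eta(2\mu-L)\le2\eta+\log(\Phi_L/Z)+2\eta^2L .
\]
Now \eqref{eq:lower} follows from $\log y\le y-1$ and $2\eta\le1$.

Combining \eqref{eq:upper}, \eqref{eq:derivative} and \eqref{eq:lower} yields
\[
\sum_{j,k}\psi_{j,k}(z_k^2-p_{j,k})\le\nu^2/\eta+4\eta LZ+80Ld^2/\eta^3 .
\]
Divide by $L$ and use $1/(\eta L)\le\eta$.
\end{proof}

We now combine the two lemmas with the assumptions on the stream.

\begin{lem}[Contraction of one stage]\label{lem:stage}
Under Assumptions~\ref{ass:minority} and~\ref{ass:private}, let $\bz=\bh-\bF\bu^t$ with $0\le t<J$, and let $\mathcal N=\E\sum_{k\le T}\zeta_k^2$. Then
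\[
\E\|\bh-\bu^{t+1}\|^2\le\Bigl(1-\frac{\gamma^2}4\Bigr)\E\|\bz\|^2+\frac{320}{\eta^2}\,\E\,d(\bz)^2+\gamma\mathcal N+\frac{\gamma^2\nu^2}{16}.
\]
\end{lem}

\begin{proof}
The signs and the sequences $\bu^t$ are bounded, so all filter states are bounded by a deterministic constant. We may assume $\mathcal N<\infty$, and then all expectations below are finite. Put $V=\frac1L\sum_{j,k}\E v_{j,k}$ and $\psi_{j,k}=1-2\omega_{j,k}$.

\emph{The sampling error.} The matrices $\bC_{j,l}$ depend only on the stream and on the signs of earlier stages and lower levels. By Assumption~\ref{ass:private}, they are independent of the signs of level $j$. Conditionally on these matrices, $v_{j,k}$ is the mean of $M$ independent copies of $\bg^\top\bQ\bg$, where $\bQ\succeq0$ has trace $p_{j,k}$. Each copy has mean $p_{j,k}$ and variance at most $2\|\bQ\|_F^2\le2p_{j,k}^2$. Thus
\[
\E|v_{j,k}-p_{j,k}|\le\sqrt{2/M}\;\E p_{j,k}\le\eta\,\E v_{j,k}.
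\]
Since $\|\bz\|\le\|\bh\|+\|\bu^t\|\le2R\sqrt T$, Lemma~\ref{lem:regret} applies to every realization. We conclude that
\begin{equation}\label{eq:regretv}
\frac1L\,\E\sum_{j,k}\psi_{j,k}(z_k^2-v_{j,k})\le4\eta\,\E\|\bz\|^2+\eta V+\frac{80}{\eta^3}\E\,d(\bz)^2+\eta\nu^2 .
\end{equation}

\emph{The corrupted equations.} Let $\by$ be a bounded function of the signs and of the first $k-1$ equations. By Assumption~\ref{ass:private}, conditioning on the signs does not change the law of $(\ba_k,\xi_k)$ given $\cF_{k-1}$. Assumption~\ref{ass:minority} therefore gives
\[
\E\bigl[(1-2\xi_k)\ip{\ba_k}{\by}^2\bigr]\ge\gamma\,\E\ip{\ba_k}{\by}^2 .
\]
By \eqref{eq:filter}, both $z_k^2$ and $v_{j,k}$ are sums of such squares $\ip{\ba_k}{\by}^2$. When $\xi_k=0$ we have $r_k-z_k=\zeta_k$, so Lemma~\ref{lem:scalar} gives in all cases
\[
\psi_{j,k}(z_k^2-v_{j,k})+4\omega_{j,k}r_kz_k\ge(1-2\xi_k)(z_k^2+v_{j,k})-2\zeta_k^2 .
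\]
Sum over $k$, average over $j$, take expectations and subtract \eqref{eq:regretv}. As $4\eta=\gamma/2$,
\begin{equation}\label{eq:progress}
4\,\E\sum_k\bar\omega_kr_kz_k\ge\frac\gamma2\bigl(\E\|\bz\|^2+V\bigr)-2\mathcal N-\frac{80}{\eta^3}\E\,d(\bz)^2-\eta\nu^2 .
\end{equation}

\emph{The update.} Lemma~\ref{lem:scalar} and convexity give $\E\sum_k(\bar\omega_kr_k)^2\le V/4$. Since $|h_k|\le R$, clipping does not increase the distance to $\bh$. Hence
\[
\E\|\bh-\bu^{t+1}\|^2\le\E\sum_k(z_k-\gamma\bar\omega_kr_k)^2\le\E\|\bz\|^2-2\gamma\,\E\sum_k\bar\omega_kr_kz_k+\frac{\gamma^2}{4}V .
\]
Insert \eqref{eq:progress}. The terms in $V$ cancel, and $\gamma=8\eta$ gives the stated constants.
\end{proof}

\subsection{Convergence}

Iterating Lemma~\ref{lem:stage} over the stages gives the one-pass bound.

\begin{thm}[One pass]\label{thm:energy}
Let Assumptions~\ref{ass:minority} and~\ref{ass:private} hold, let $\|\bx_0-\target\|\le R$ and $0<\nu\le R$, and put $\Lambda=\log\frac{2TR}{\gamma\nu}$. Algorithm~\ref{alg:pass} uses $O(\gamma^{-10}n\Lambda^4)$ memory and work per equation, and
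\[
\E\sum_{k=1}^T\ip{\ba_k}{\bx_{k-1}-\target}^2\le\frac{C_1\Lambda}{\gamma^6}\|\bx_0-\target\|^2+\frac8\gamma\,\E\sum_{k=1}^T\zeta_k^2+\nu^2 .
\]
\end{thm}

\begin{proof}
The cost follows from \eqref{eq:cost}. Take $\bx_0=0$ and let $E_t=\E\|\bh-\bu^t\|^2$, so that $E_0\le T\|\target\|^2$. Substituting \eqref{eq:zbound} and \eqref{eq:dbound} into Lemma~\ref{lem:stage} gives
\[
E_{t+1}\le\Bigl(1-\frac{\gamma^2}4+\frac{2560L^2}{\eta^2P^2}\Bigr)E_t+\Bigl(P+\frac{2560L}{\eta^2}\Bigr)\|\target\|^2+\gamma\mathcal N+\frac{\gamma^2\nu^2}{16}.
\]
Because $P\ge18L/\eta^2$, the first bracket is at most $1-\gamma^2/8$ and the second is at most $144P$. The choice of $J$ gives $(1-\gamma^2/8)^J\le1/T$, so
\[
E_J\le\|\target\|^2+1152\gamma^{-2}P\|\target\|^2+8\mathcal N/\gamma+\nu^2/2 .
\]
By the definition of the output, $\ip{\ba_k}{\bx_{k-1}}=(\bF\bu^J)_k$. The left side of the theorem is therefore $\E\|\bh-\bF\bu^J\|^2$, which is at most $E_J+P\|\target\|^2$ by \eqref{eq:zbound}. Finally, $P=O(\gamma^{-4}\Lambda)$.
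\end{proof}

The radius $R$ enters this bound only through a logarithm. We can therefore restart with generous radii. Suppose that for known $\lambda\in(0,1]$ and $\bar\zeta\ge0$, and for every $k$,
\begin{equation}\label{eq:excitation}
\E[\ba_k\ba_k^\top\mid\cF_{k-1}]\succeq\lambda\bI,\qquad\E[\zeta_k^2\mid\cF_{k-1}]\le\bar\zeta^2 .
\end{equation}
For $\delta\in(0,1)$, $s\ge0$ and a sufficiently large constant $C_2$, put
\[
\ell_s=\log\frac{2(s+1)}{\gamma\lambda\delta},\qquad
T_s=\Bigl\lceil\frac{C_2\ell_s}{\gamma^6\lambda}\Bigr\rceil,\qquad
B_s=2^{-s}R^2+\frac{16\bar\zeta^2}{\gamma\lambda},\qquad
R_s^2=\frac{2(s+1)^2B_s}{\delta}.
\]

\begin{algorithm}[H]
\caption{Restarted method}\label{alg:restart}
\begin{algorithmic}[1]
\REQUIRE Initial point $\bx^{(0)}$ and parameters $R,\beta,\lambda,\bar\zeta,\delta$.
\FOR{$s=0,1,2,\dots$}
\STATE Run Algorithm~\ref{alg:pass} from $\bx^{(s)}$ on the next $T_s$ equations, with radius $R_s$ and $\nu^2=B_s$.
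\STATE Let $\bx^{(s+1)}$ be the mean of the iterates $\bx_0,\dots,\bx_{T_s-1}$ of this pass.
\ENDFOR
\ENSURE $\hat\bx_k$, the latest $\bx^{(s)}$ available after $k$ equations.
\end{algorithmic}
\end{algorithm}

The estimate $\hat\bx_k$ is $\cF_k$-measurable, so the adversary is allowed to see it.

\begin{thm}[Convergence]\label{thm:main}
Let Assumptions~\ref{ass:minority} and~\ref{ass:private} and \eqref{eq:excitation} hold, and let $\|\bx^{(0)}-\target\|\le R$. There is an event $\cE$ with $\Prob(\cE)\ge1-\delta$ such that Algorithm~\ref{alg:restart} satisfies, for every $k\ge0$,
\[
\E\bigl[\|\hat\bx_k-\target\|^2\mathbf 1_{\cE}\bigr]\le2R^2\exp\Bigl(-\frac{c\gamma^6\lambda k}{\ell_k}\Bigr)+\frac{16\bar\zeta^2}{\gamma\lambda}.
\]
The memory and the work at step $k$ are $O(\gamma^{-10}n\,\ell_k^4)$.
\end{thm}

\begin{proof}
In pass $s$, the logarithm in Theorem~\ref{thm:energy} is
\[
\Lambda_s=\log\frac{2\sqrt2\,(s+1)T_s}{\gamma\sqrt\delta}=O(\ell_s+\log C_2).
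\]
Since $\ell_s\ge\log2$, we can fix $C_2$ so that $\lambda T_s\ge2(C_1\gamma^{-6}\Lambda_s+1)$ for all values of the parameters.

Let $\be_s=\bx^{(s)}-\target$ and $\cE_s=\{\|\be_i\|\le R_i\text{ for all }i<s\}$. We show by induction that
\begin{equation}\label{eq:induction}
\E\bigl[\|\be_s\|^2\mathbf 1_{\cE_s}\bigr]\le B_s .
\end{equation}
This is clear for $s=0$. The event $\cE_{s+1}$ is determined before pass $s$. On this event Theorem~\ref{thm:energy} applies to the pass, conditionally on the earlier history. Write $\E_s$ for this conditional expectation, and number the equations within the pass. By \eqref{eq:excitation} and Assumption~\ref{ass:private},
$\E_s\ip{\ba_k}{\bx_{k-1}-\target}^2\ge\lambda\,\E_s\|\bx_{k-1}-\target\|^2$.
Convexity then gives, on $\cE_{s+1}$,
\[
\lambda T_s\,\E_s\|\be_{s+1}\|^2\le C_1\gamma^{-6}\Lambda_s\|\be_s\|^2+8T_s\bar\zeta^2/\gamma+B_s .
\]
Multiply by $\mathbf 1_{\cE_{s+1}}\le\mathbf 1_{\cE_s}$ and take expectations. This yields
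\[
\E\bigl[\|\be_{s+1}\|^2\mathbf 1_{\cE_{s+1}}\bigr]\le\frac{B_s}2+\frac{8\bar\zeta^2}{\gamma\lambda}=B_{s+1},
\]
and \eqref{eq:induction} is proved.

By Markov's inequality, $\Prob(\cE_s\setminus\cE_{s+1})\le B_s/R_s^2=\delta/(2(s+1)^2)$. Hence $\cE=\bigcap_s\cE_s$ has probability at least $1-\delta$. If exactly $s$ passes are complete after $k$ equations, then $s\le k$ and $k<(s+1)T_s\le(s+1)T_k$. So $2^{-s}\le2\cdot2^{-k/T_k}$, and the error bound follows from \eqref{eq:induction}. The cost follows from $\Lambda_s=O(\ell_k)$.
\end{proof}

For a stored system, the conclusion holds for every corruption pattern that satisfies \eqref{eq:minority}, although rows are read many times.

\begin{corollary}[Stored systems]\label{cor:fixed}
Let $\bA$ have full column rank, let $\bb$ be as in \eqref{eq:problem}, and let $\cC$ satisfy \eqref{eq:minority}. Sample and normalize rows as in Section~\ref{sec:models}. Then Theorem~\ref{thm:main} applies with
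\[
\lambda=\frac{\sigma_{\min}^2(\bA)}{\|\bA\|_F^2},\qquad\bar\zeta=\frac{\|\bzeta\|}{\|\bA\|_F},
\]
and its horizon is $16\|\bzeta\|^2/(\gamma\sigma_{\min}^2(\bA))$.

Moreover, suppose that each row belongs to $\cC$ independently with probability at most $\beta_0<\beta$, and that $\ba_i^\top(\bA^\top\bA)^{-1}\ba_i\le\chi$ for all $i$. Then \eqref{eq:minority} holds with probability at least $1-n\exp(-(\beta-\beta_0)^2/\chi)$.
\end{corollary}

\begin{proof}
The sampled triples are i.i.d.\ and independent of the signs. The matrices in Assumption~\ref{ass:minority} are $\sum_{i\in\cC}\ba_i\ba_i^\top/\|\bA\|_F^2$ and $\bA^\top\bA/\|\bA\|_F^2$, and the sampled noise has second moment at most $\bar\zeta^2$. This proves the first part.

For the second part, we use the matrix Bernstein inequality \cite[Theorem 1.4]{Tropp}. For independent centered symmetric $n\times n$ matrices $\mathbf X_i$ with $\|\mathbf X_i\|\le\chi$ and $\|\sum_i\E\mathbf X_i^2\|\le v$, it states that
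\[
\Prob\Bigl(\lambda_{\max}\Bigl(\sum_i\mathbf X_i\Bigr)\ge t\Bigr)\le n\exp\Bigl(-\frac{t^2}{2v+2\chi t/3}\Bigr).
\]
Let $\bq_i=(\bA^\top\bA)^{-1/2}\ba_i$. Then $\sum_i\bq_i\bq_i^\top=\bI$, and \eqref{eq:minority} reads $\sum_{i\in\cC}\bq_i\bq_i^\top\preceq\beta\bI$. Take $\mathbf X_i=(\mathbf 1_{i\in\cC}-\Prob(i\in\cC))\bq_i\bq_i^\top$, $v=\chi/4$ and $t=\beta-\beta_0\le1/2$.
\end{proof}

\begin{remark}[Sharpness]\label{rem:sharp}
Let $n=1$, let all rows equal $1$, and let $\beta m$ be an integer. Suppose that $\beta m$ observations equal $0$, another $\beta m$ equal $1$, and the other $\gamma m$ equal $1/2$. Both $\target=0$ and $\target=1$ explain these data under \eqref{eq:minority}, with $\|\bzeta\|^2=\gamma m/4$. For one of the two, any estimate has mean squared error at least $1/4=\|\bzeta\|^2/(\gamma\sigma_{\min}^2(\bA))$. At $\beta=1/2$, the same example shows that $\target$ is not identifiable even without dense noise.
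\end{remark}

\begin{remark}[Technical comparison to previous works]\label{rem:comparison}
Up to scaling, the quantities $\omega r$ and $\psi$ in Lemma~\ref{lem:scalar} are the classical score functions of the Cauchy location--scale family \cite{Copas}. Lemma~\ref{lem:regret} has the form of a regret bound for matrix multiplicative weights \cite{TRW,AK}, and estimating such weights by random projection is standard \cite{AK}. Fresh randomness at each level plays the role of sketch switching \cite{BJWY}, and the stacking of stages resembles online gradient boosting \cite{BHKL}.

The array \eqref{eq:array} replaces the matrix exponential by an ordered product, as Oja's algorithm does \cite{Garber}. Controlling an ordered product through a complex parameter is the idea behind the multivariate Golden--Thompson inequality of Sutter, Berta, and Tomamichel \cite{SBT}. It was recently applied to online principal component analysis in \cite{PCA}. Our product acts on sequences in $\R^T$, and its factors contain the Kaczmarz filter. As a result, $O(\gamma^{-2}\Lambda)$ factors suffice for any condition number, and all of them are evaluated in the same pass.
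\end{remark}

\subsection{Limits of Residual-Based Rules}\label{sec:blind}

Call a method for unit rows \emph{residual-based} if
\[
\bx_k=\bx_{k-1}+\theta_kr_k\ba_k,\qquad r_k=b_k-\ip{\ba_k}{\bx_{k-1}},
\]
where $\theta_k\in[0,1]$ is a measurable function of $|r_k|$ and of the first $k-1$ equations. Streaming QRK has this form: $\theta_k=0$ on the quantile subsample, and $\theta_k\in\{0,1\}$ on the update row. Rules that clip or downweight large residuals have it too. Steps that overshoot the hyperplane are not covered.

\begin{thm}\label{thm:blind}
Let $\beta\in(0,1/2)$. There are distributions on three unit vectors in $\R^2$, with $\lambda=\lambda_{\min}(\E\ba\ba^\top)>0$ arbitrarily small, that have the following property. For every residual-based method started at $\bx_0=\target+(1,0)$, there is a Massart adversary of level $\beta$ such that, with i.i.d.\ rows and no dense noise, for every $\delta\in(0,1)$,
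\[
\Prob\Bigl(\|\bx_k-\target\|\ge\delta\exp\bigl(-4\cdot10^5\,\beta^{-4}\lambda^2k\bigr)\ \text{ for all }k\Bigr)\ge1-\delta .
\]
\end{thm}

The adversary can compute the iterates of such a method from the stream. Theorem~\ref{thm:main} therefore applies to the very stream that slows the method down.

\begin{proof}
Take $\target=0$. Fix $0<t\le1/20$, and let $t'=\sqrt{1-t^2}$ and $p=\beta^2t/8$. Draw $\bw_0=(1/4,\sqrt{15}/4)$ with probability $p$, and each of $(\pm t,t')$ with probability $(1-p)/2$. The matrix $\E\ba\ba^\top$ has trace one, so
\begin{equation}\label{eq:lambda}
t^2+p\ge\lambda\ge\det\E\ba\ba^\top\ge p(1-p)t'^2/16\ge\beta^2t/136 .
\end{equation}

\emph{The adversary.} Let $\bx=(x,x')$ be the current iterate and put $y=|x'|/t'$. Negating an equation changes neither its absolute residual nor its step. We may thus write the two frequent rows as $\bw_\pm=(\pm t,\,t'\operatorname{sign}x')$, with $\operatorname{sign}0=1$. A step $-h\bw_\pm$ maps $(x,y)$ to $(x\mp th,\,|y-h|)$. We will keep the iterate in the convex cone $\{x>0,\ y\le x\}$. In this cone,
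\[
\varrho_1:=\ip{\bw_+}{\bx}=t'^2y+tx\in[0,\,y+tx],\qquad\varrho_2:=|\ip{\bw_0}{\bx}|\le x+y .
\]
Let $h_i\in[0,\varrho_i]$ be the step length that the method takes when it sees the absolute residual $\varrho_i$. The adversary changes only equations with row $\bw_-$. Given such an equation, it picks $i\in\{1,2\}$ uniformly and reports a value with absolute residual $\varrho_i$, signed so that the step is $-h_i\bw_-$.

These steps stay in the cone, since they do not decrease $x$ and $|y-h_i|\le x$. A clean step moves $\bx$ toward its projection onto the line orthogonal to the row. For each of the three rows, that line contains a ray of the cone. The aperture of the cone is below $\pi/2$, so the projection lies on this ray. Hence clean steps also stay in the cone.

\emph{The potential.} Let $U=x-(1-\beta/2)ty$. Then $0.95x\le U\le\|\bx\|$, and every step has length at most $\|\bx\|\le1.5U$. Note that $|y-h_1|\le y-h_1+2tx$. A clean step along $\bw_-$ is $-h\bw_-$ with $-tx\le h\le y$. The increment $\Delta$ of $U$ therefore satisfies the following bounds.
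\begin{center}
\begin{tabular}{lll}
\hline
Equation & Probability & Increment\\
\hline
$\bw_+$ & $(1-p)/2$ & $\Delta\ge-\beta th_1/2-2t^2x$\\
$\bw_-$, reporting $\varrho_1$ & $\beta(1-p)/4$ & $\Delta\ge th_1-2t^2x$\\
$\bw_-$, reporting $\varrho_2$ & $\beta(1-p)/4$ & $\Delta\ge\beta th_2/2$\\
$\bw_-$, clean & $(1-\beta)(1-p)/2$ & $\Delta\ge-2t^2x$\\
$\bw_0$ & $p$ & $|\Delta|\le(1/4+t/t')h_2\le h_2/3$\\
\hline
\end{tabular}
\end{center}
In the first four cases $|\Delta|\le3tU$, so $U/(U+\Delta)\le1-\Delta/U+18t^2$. In the last case $|\Delta|\le U/2$, so $U/(U+\Delta)\le1+2h_2/(3U)$. When we average, the terms in $h_1$ cancel, and
\[
\E\Bigl[\frac U{U+\Delta}\Bigm|\cF_{k-1}\Bigr]\le1+\frac{ph_2}U\Bigl(\frac23-(1-p)\Bigr)+\frac{2t^2x}U+18t^2\le1+21t^2 .
\]
Thus $(1+21t^2)^{-k}/U_k$ is a nonnegative supermartingale that starts at $1$. By the maximal inequality, it stays below $1/\delta$ with probability at least $1-\delta$. On that event $\|\bx_k\|\ge U_k\ge\delta e^{-21t^2k}$ for all $k$. By \eqref{eq:lambda}, $21t^2\le4\cdot10^5\beta^{-4}\lambda^2$, and $\lambda\to0$ as $t\to0$.
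\end{proof}

\section{Conclusion}\label{sec:conclusion}

For fixed $\beta<1/2$, corruption that forms a spectral minority costs a suitable Kaczmarz-type method at most one logarithm in the Strohmer--Vershynin rate, and a polylogarithmic factor in memory and work. This holds for every stored system of full column rank, and for streams that satisfy \eqref{eq:excitation} and do not depend on the signs of the current pass. Residual-based rules such as QRK cannot achieve it, even under Massart noise.

Several questions remain. We do not know whether the logarithm in Theorem~\ref{thm:main} is necessary, or whether Assumption~\ref{ass:private} can be dropped for i.i.d.\ rows while keeping nearly linear memory. We have not optimized the powers of $\gamma$ in the rate or the number of filters. It would be useful to have a version that needs only a few filters and no prior bounds on $\lambda$, $R$ and $\bar\zeta$.

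\end{document}
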